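# The optimal cost of minimizing infinite-time averages of chaotic simulations under simultaneous refinement of grid and sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of globally minimizing the infinite-time average of a chaotic simulation over $n$ design parameters, when a time step with error $\delta$ costs $\delta^{-\kappa}$. The optimal worst-case cost of accuracy $\varepsilon$ is shown to be $\varepsilon^{-E+o(1)}$, where $E$ is given explicitly in terms of the rate at which perturbations grow and the rates at which initial conditions are forgotten. The upper bound is attained by a new derivative-free algorithm, which starts with few, accurately computed trajectories, and branches and coarsens them as time advances. The lower bound applies to all algorithms, including those which set the state freely and use all derivatives of the solver. Sharp conditions follow under which discretization does not affect the cost exponent, and under which no method improves on plain averaging at the finest resolution. In particular, the Monte Carlo exponent $2$ is recovered for a class of chaotic systems without contractivity or a change of measure.

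## 1 Introduction

Consider a simulation with design parameters $x\in L=[0,1]^n$,

$$u_{k+1}=F(x,u_k,\xi_k),\qquad g(x,k)=G(u_k),\tag{1}$$

in which $u_0$ is random and the forcing $\xi_k$ may be absent. The objective $f(x)$ is the infinite-time average of $g(x,k)$. A computed value of $f$ has a sampling error and a discretization error, and reducing either is expensive.

Beyhaghi, Alimo and Bewley [1] introduced $\alpha$-DOGS, which adapts the sampling during the optimization, and proved its convergence. They gave no bound on its cost, and left the simultaneous refinement of the computational grid to future work. The obstacle to such refinement is chaos: coarse and fine trajectories separate exponentially, and soon carry no information about each other.

The present paper finds the optimal cost of the combined problem. Suppose that perturbations grow at most like $e^{\lambda k}$, that the initial transient of the mean decays like $e^{-\gamma k}$, and that an individual state is forgotten like $e^{-\gamma_0k}$. Deterministic chaos has $\gamma_0=0$. It may also be known that $f$ has smoothness $\beta$, or that a local error $\delta$ changes $f$ by $O(\delta^\omega)$. The values $\beta=0$ and $\omega=0$ indicate that no such knowledge is assumed, and $1/0=\infty$. Put

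$$a=\lambda/\gamma,\qquad c=\gamma_0/\gamma,\qquad b=\min\{a,1/\beta\}.$$

The optimal cost is $\varepsilon^{-E+o(1)}$, where

$$E=\max_{\substack{0\le s\le1\\ 0\le z\le 1-cs}}\Big[\,n\min\Big\{a(1-s),\frac1\beta\Big\}+2(1-cs-z)+\kappa\min\Big\{as+z,\frac1\omega\Big\}\Big].\tag{2}$$

Here $s$ is the fraction of a run that remains, and $\varepsilon^z$ is the size to which a local error will have grown by its end. The three terms count design points, samples, and the price of one step.

One relevant class of methods treats $f$ as a black box. With independent noise, the worst-case cost is $\varepsilon^{-2-n/\beta}$ up to logarithms [2]. Multi-fidelity methods [3, 4, 5] take the price of an evaluation of given accuracy as an input. In the present setting that price is itself unknown, and work may be shared between evaluations.

A second class consists of multilevel Monte Carlo methods [6, 7]. For long-time averages, these are effective when the dynamics contract [8]. The closest earlier work is that of Fang and Giles [9]. They observed that chaos makes the variance of the usual coupling grow exponentially in time, which worsens the cost exponent. Their remedy is a change of measure, which requires nondegenerate Gaussian forcing. In the present model with $\kappa\le2$, the usual coupling, applied at each design point, gives the exponent

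$$nb+2+\kappa\min\{a,1/\omega\}.\tag{3}$$

A third class differentiates the solver, through ensemble adjoints [10, 11] or shadowing [12]. Analyses such as [11] concern particular estimators. I know of no earlier lower bound in terms of $\lambda$ and $\gamma$ that covers all algorithms.

Several ingredients used below have precedents. Path branching was combined with multilevel sampling in [13], for discontinuous payoffs. Signed or resampled pairs of trajectories appear in [14, 15], and piecewise polynomial representations of the state, refined in time, appear in [16]. A ratio like $\gamma/\lambda$ appears as a Hölder exponent for discounted objectives in [17].

The paper is organized as follows. Section 2 defines the model. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the matching lower bound. Section 6 applies the result to grid refinement, and Section 7 concludes.

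## 2 Simulators and their cost

**Definition 1.** A *simulator* is a system (1) on a normed space $X$ of any finite dimension. The initial state $u_0$ has a known law which does not depend on $x$. The *seeds* $\xi_k$ are IID with a known law, and are independent of $u_0$. The observable $G$ is a known linear functional of norm at most one. Define

$$V_m(x,u)=\mathbb E[\,g(x,m)\mid u_0=u\,].$$

A nonlinear observable is handled by appending it to the state. The space $L\times X$ carries the norm $\max\{|x|_\infty,\|u\|\}$. Fix constants $\lambda,\gamma>0$, $\gamma_0\in[0,\gamma]$, $\beta,\omega,\kappa\ge0$, $A\ge2$, and $B_1,B_2,\dots$

**Assumption 1.** The map $F$ is smooth in $(x,u)$, and everywhere

$$|G(F)|\le1,\qquad \|D_uF\|\le e^\lambda,\qquad \|D^iF\|\le B_i\quad(i\ge1).$$

**Assumption 2.** For all $m\ge1$, $x\in L$ and $u,u'\in X$,

$$\text{(a)}\quad|\mathbb E\,g(x,m)-f(x)|\le Ae^{-\gamma m},\qquad\text{(b)}\quad|V_m(x,u)-V_m(x,u')|\le Ae^{-\gamma_0m}.$$

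For an ergodic process, the limit $f(x)$ in (a) is the infinite-time average. Condition (b) holds automatically if $\gamma_0=0$.

**Assumption 3.** If $\beta>0$, the Hölder norm of $f$ of order $\beta$ is at most $A$.

**Definition 2.** A *call* specifies any $(x,u,\xi)$ and a tolerance $\delta\in(0,1]$. It costs $\delta^{-\kappa}$ and returns $F_\delta(x,u,\xi)$, where $F_\delta$ is an unknown measurable map with $\|F_\delta-F\|\le\delta$ everywhere.

For example, advancing an ODE by one unit of time with a scheme of order $p$ gives $\kappa=1/p$.

**Assumption 4.** If $\omega>0$, each $F_\delta$ satisfies Assumptions 1 and 2 with a limit $f_\delta$, and $|f_\delta-f|\le A\delta^\omega$.

When $\omega=0$, the discretized systems need not be continuous or ergodic.

**Definition 3.** $\operatorname{Cost}(\varepsilon)$ is the infimum of the budgets with which a randomized adaptive algorithm, for every simulator satisfying Assumptions 1–4, returns $\hat x$ and $\hat y$ such that

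$$f(\hat x)-\min_Lf\le\varepsilon,\qquad |\hat y-\min_Lf|\le\varepsilon$$

with probability at least $2/3$. Only calls are charged. The case $n=0$ is the evaluation of a single average.

## 3 Optimization with branching, coarsening trajectories

The algorithm rests on three observations. An error made $m$ steps before the end of a run can grow by $e^{\lambda m}$, so early steps must be accurate. The state at that time changes the expected output by only $e^{-\gamma_0m}$, so early steps need few samples. Finally, early states depend smoothly on $x$, so early steps need few design points.

Fix integers $J\ge4$ and $r>\max\{\beta,\,J(1+a)+1\}$. For small $\varepsilon$, put

$$\zeta=\varepsilon^{1/J},\qquad T=\lceil\gamma^{-1}\log(1/\varepsilon)\rceil,\qquad \Lambda=e^\lambda,\qquad \phi_m=e^{-\gamma_0m}.$$

Constants $C$ may depend on $n$, $J$, $r$ and the constants of Section 2, but not on $\varepsilon$ or $X$.

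Two reductions are made in Sections 3 and 4.

First, $E$ is continuous in $\lambda$. After enlarging $\lambda$ slightly at the outset, we may therefore assume that $\|D_uF\|\le\Lambda_0<\Lambda$.

Second, if $\omega>0$, put $\delta_{\min}=\varepsilon^{1/\omega}$ and treat $F_{\delta_{\min}}$ as the exact map. A tolerance $\delta\ge2\delta_{\min}$ is then met by $F_{\delta/2}$, and any smaller tolerance by $F_{\delta_{\min}}$ itself. The symbols $F,g,V_m$ now refer to this map, while $f$ remains the true objective. If $\omega=0$, put $\delta_{\min}=0$. In both cases,

$$\text{tolerance }\delta\text{ costs at most }C\max\{\delta,\delta_{\min}\}^{-\kappa},\qquad |\mathbb E\,g(x,T)-f(x)|\le2A\varepsilon.\tag{4}$$

Choose *nodes* in the interior of the unit cube which are unisolvent for polynomials of degree less than $r$, and let $C_0$ be their Lebesgue constant. The nodes of any other cube are obtained by scaling. Let $h$ and $h_k$ be the largest powers of two not exceeding $\zeta\varepsilon^b$ and $\zeta\Lambda^{-k}$, respectively. The *design set* $S$ consists of the nodes of all dyadic cubes of side $h$ in $L$.

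**Definition 4.** If $h_k\ge h$, a *field of age $k$* is a map $u:L\to X$ which, on each dyadic cube of side $h_k$, is a polynomial of degree less than $r$ satisfying

$$\|D^iu\|\le K_i\Lambda^{ik},\qquad 1\le i\le r.\tag{5}$$

The constants $K_i$ are given in Lemma 1. If $h_k<h$, a field of age $k$ is any map $u:S\to X$.

A field thus represents one sample of the state at all designs. When $m$ steps will remain after the current step, $R_\ell(u,\xi)$ denotes the field obtained by advancing $u$ with seed $\xi$ and tolerance $\zeta^\ell\Lambda^{-m}$. It is constructed in Lemma 3.

**Definition 5.** A *population of level $0$* is a list of fields, and represents the average of their point masses $[u]$. A *population of level $\ell\ge1$* is a list of ordered pairs $(u,u')$ of fields, and represents the average of the signed measures $[u]-[u']$. When $m$ steps remain, a population of level $\ell$ has

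$$N_{m,\ell}=\lceil(\zeta^\ell\phi_m/\varepsilon)^2\rceil$$

members.

**Algorithm 1.**

1. Form one population of level $0$ from $N_{T,0}$ constant fields, drawn independently from the law of $u_0$. Set $m=T-1$.
2. Let $\ell_m$ be the largest integer $\ell\ge0$ with $\zeta^\ell\phi_m\ge\varepsilon$. Replace each current population, of level $\ell$ say, by the new populations described in 3 and 4. Every new member is generated independently, from a uniformly chosen member $u$ or $(u,u')$ of the parent population and a fresh seed $\xi$.
3. (*Propagation.*) Form one population of level $\ell$. Its members are $R_0(u,\xi)$ if $\ell=0$, and $\big(R_\ell(u,\xi),R_\ell(u',\xi)\big)$ otherwise.
4. (*Correction.*) For each $i$ with $\ell<i\le\ell_m$, form a population of level $i$ with members $\big(R_i(u,\xi),R_{i-1}(u,\xi)\big)$. If $\ell\ge1$, also form one with members $\big(R_{i-1}(u',\xi),R_i(u',\xi)\big)$.
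5. If $m>0$, decrease $m$ by one and return to 2.
6. Let $\mu$ be the sum of the measures represented by the final populations, and compute $y(x)=\int G(u(x))\,d\mu(u)$ for $x\in S$. Interpolate $y$ on each cube of side $h$ to obtain $\hat f$. Return a minimizer and the minimum value of $\hat f$, taken over the closed cubes.

Note that $\phi_m\ge\varepsilon$ for $m<T$, so that $0\le\ell_m\le J$. Moreover, $\ell_m$ does not decrease as the run proceeds, so no current population has level above $\ell_m$.

Each local error is corrected at the step where it is made. For this reason the analysis involves only the functions $V_m$ of the exact map, and needs no mixing property of the coarse dynamics.

## 4 Analysis of the algorithm

**Lemma 1.** *There are constants $K_1,\dots,K_r\ge1$ and $\vartheta<1$ with the following property. Let $x(\cdot)$ be affine with $\|Dx\|\le1$, and let $u(\cdot)$ be a smooth map on the same convex domain which satisfies (5). Then $v=F(x(\cdot),u(\cdot),\xi)$ satisfies*

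$$\|D^iv\|\le\vartheta K_i\Lambda^{i(k+1)},\qquad1\le i\le r.$$

*In particular, $\|D^rV_m\|\le K_r\Lambda^{rm}$.*

*Proof.* In the chain rule for $D^iv$, the only term containing $D^iu$ is $D_uF\cdot D^iu$. Every other term applies a derivative of $F$ to $Dx$ and to lower derivatives of $u$, with orders summing to $i$. Thus

$$\|D^iv\|\le(\Lambda_0K_i+Q_i)\Lambda^{ik},$$

where $Q_i$ depends only on $B_1,\dots,B_i$ and $K_1,\dots,K_{i-1}$. Take $\vartheta\in(\Lambda_0/\Lambda,1)$, and choose successively $K_i\ge\max\{1,Q_i/(\vartheta\Lambda-\Lambda_0)\}$. For the last claim, apply the result inductively to $u_m$ as a function of $(x,u_0)$, and average over the seeds. ∎

**Lemma 2.** *On each dyadic cube of side $h$, the function $f$ is within $C\varepsilon$ of a polynomial of degree less than $r$. Moreover, for $0\le m\le T$,*

$$|V_m(x,u)-V_m(x,u')|\le C\zeta^{-1}\phi_m\Lambda^m\|u-u'\|.\tag{6}$$

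*Proof.* If $b=1/\beta$, use Assumption 3 and $h^\beta\le\varepsilon$. If $b=a$, Lemma 1 bounds the Taylor remainder of $x\mapsto\mathbb E\,g(x,T)$ by $K_r(h\Lambda^T)^r\le C\zeta^r\le C\varepsilon$. The first claim then follows from (4).

Inequality (6) is clear for $m=0$. For $m\ge1$ and a unit vector $e$, put $w(t)=V_m(x,u+te)-V_m(x,u)$ for $t\in\mathbb R$. Assumption 2(b) and Lemma 1 give $\|w\|_\infty\le A\phi_m$ and $\|w^{(r)}\|_\infty\le K_r\Lambda^{rm}$. By the Landau–Kolmogorov inequality on $\mathbb R$,

$$\|w'\|_\infty\le C\|w\|_\infty^{1-1/r}\|w^{(r)}\|_\infty^{1/r}\le C\phi_m^{1-1/r}\Lambda^m.$$

Finally, $\phi_m^{-1/r}\le C\varepsilon^{-1/r}\le C\zeta^{-1}$. ∎

**Lemma 3.** *Let $\varepsilon$ be small, and let $\varepsilon\Lambda^{-T}\le\delta\le1$. From a field $u$ of age $k$ and a seed $\xi$, one can compute a field $\tilde u$ of age $k+1$ such that*

$$\|\tilde u(x)-F(x,u(x),\xi)\|\le\delta\qquad(x\in S),$$

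*using at most $C\zeta^{-n}\min\{\Lambda^{k+1},\varepsilon^{-b}\}^n$ calls, each with tolerance at least $\delta/C$.*

*Proof.* If $h_{k+1}<h$, make one call at each $x\in S$.

Otherwise, consider a dyadic cube of side $h_{k+1}$. On it, $u$ is a single polynomial, so Lemma 1 applies to $v(x)=F(x,u(x),\xi)$. The Taylor polynomial $p$ of $v$ of degree $r-1$, at the center of the cube, satisfies

$$\|D^i(v-p)\|\le K_r\zeta^{r-i}\Lambda^{i(k+1)},\qquad0\le i<r.$$

Since $\vartheta<1$, the polynomial $p$ satisfies (5) at age $k+1$ when $\zeta$ is small. Put $\delta'=\delta/(4C_0+1)$. The choice of $r$ gives $\zeta^r\le\zeta\varepsilon^{1+a}\le C\zeta\delta$, so $\|v-p\|\le\delta'$ for small $\varepsilon$.

Evaluate $v$ at the nodes of the cube with tolerance $\delta'$. By a fixed rule, select a polynomial $\tilde u$ of degree less than $r$ which satisfies (5) at age $k+1$ and is within $2\delta'$ of these values. Such a polynomial exists, because $p$ is one. Then $\|\tilde u-p\|\le4\delta'$ at the nodes, and hence $\|\tilde u-v\|\le4C_0\delta'+\delta'=\delta$ on the cube.

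In both cases, the number of calls is at most $C\max\{h,h_{k+1}\}^{-n}$. ∎

**Lemma 4.** *At any time there are at most $(2T+1)^J$ populations. When $m$ steps remain, each pair of level $\ell\ge1$ satisfies*

$$\|u(x)-u'(x)\|\le2(T-m)\,\zeta^{\ell-1}\Lambda^{-m}\qquad(x\in S).\tag{7}$$

*Proof.* Each population has exactly one successor at its own level and at most two at each higher level. The counts therefore never decrease. If $P_\ell$ is the final number of populations of level at most $\ell$, then $P_0=1$ and $P_\ell\le P_{\ell-1}+2TP_{\ell-1}$. This gives the first claim.

A pair created by correction has separation at most $(\zeta^\ell+\zeta^{\ell-1})\Lambda^{-m}$, since both members approximate the same state. Propagation multiplies the separation by at most $\Lambda$ and adds at most $2\zeta^\ell\Lambda^{-m}$. Thus (7) follows by induction. ∎

**Lemma 5.** *With probability tending to one as $\varepsilon\to0$, uniformly over simulators,*

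$$\max_{x\in S}|y(x)-f(x)|\le CT^{J+3}\zeta^{-2}\varepsilon.$$

*Proof.* Let $\mu_m$ be the sum of the measures represented by the populations when $m$ steps remain. Fix $x\in S$, and put

$$Y_m=\int V_m(x,u(x))\,d\mu_m(u).$$

Then $Y_0=y(x)$ and $\mathbb E\,Y_T=\mathbb E\,g(x,T)$. We bound the bias and the fluctuation of each step.

*Bias.* Condition on the populations with $m+1$ steps remaining. For each field in a population of level $\ell$, propagation and correction telescope in expectation, because

$$[R_\ell]+\sum_{\ell<i\le\ell_m}\big([R_i]-[R_{i-1}]\big)=[R_{\ell_m}].$$

The conditional mean of $Y_m$ is therefore

$$\int\mathbb E_\xi\,V_m\big(x,R_{\ell_m}(u,\xi)(x)\big)\,d\mu_{m+1}(u).$$

Replacing $R_{\ell_m}(u,\xi)(x)$ by $F(x,u(x),\xi)$ turns this expression into $Y_{m+1}$, by the Markov property. By (6) and the maximality of $\ell_m$, the replacement changes the integrand by at most

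$$C\zeta^{-1}\phi_m\zeta^{\ell_m}\le C\zeta^{-2}\varepsilon.$$

The total variation of $\mu_{m+1}$ is at most $2(2T+1)^J$. The bias of the step is thus at most $CT^J\zeta^{-2}\varepsilon$.

*Fluctuation.* A new population of level $\ell$ contributes to $Y_m$ an average of $N_{m,\ell}$ conditionally independent variables. These lie in an interval of length at most $CT\zeta^{\ell-2}\phi_m$. For $\ell\ge1$, this follows from (6) and (7). For $\ell=0$, it follows from Assumption 2(b) if $m\ge1$, and from $|G(R_0)|\le2$ if $m=0$. The same bound holds for the initial population.

By Hoeffding's inequality, the average differs from its conditional mean by more than $CT^2\zeta^{-2}\varepsilon$ with probability at most $2e^{-T^2}$. Since $|S|\le e^{CT}$, a union bound over design points, steps and populations has total probability tending to zero.

Summing both bounds over the run, and using (4), completes the proof. ∎

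**Theorem 1.** *Under Assumptions 1–4, $\operatorname{Cost}(\varepsilon)\le\varepsilon^{-E-o(1)}$. At this cost, Algorithm 1 approximates $f$ to within $\varepsilon$ on all of $L$, with probability tending to one, and uses no derivatives.*

*Proof.* Lemmas 2 and 5 give $\|\hat f-f\|_\infty\le\frac12\varepsilon^{1-3/J}$ for small $\varepsilon$. The outputs $\hat x$ and $\hat y$ then have errors at most $\varepsilon^{1-3/J}$.

Consider a population of level $\ell\le\ell_m$, formed with $m<T$ steps remaining. By Lemma 3 and (4), it costs at most

$$C\zeta^{-n}\min\{\Lambda^{T-m},\varepsilon^{-b}\}^n\;\Big(\frac{\zeta^\ell\phi_m}{\varepsilon}\Big)^2\;\max\{\zeta^\ell\Lambda^{-m},\delta_{\min}\}^{-\kappa}.\tag{8}$$

Put $s=m/T$ and $z=\ell/J$. Then

$$\Lambda^{T-m}\asymp\varepsilon^{-a(1-s)},\qquad\zeta^\ell\Lambda^{-m}\asymp\varepsilon^{as+z},\qquad\varepsilon\le\zeta^\ell\phi_m\le\varepsilon^{z+cs}.$$

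The last relation shows that $(s,z)$ is feasible in (2). Hence (8) is at most $C\zeta^{-n}\varepsilon^{-E}$. By Lemma 4, the total cost is at most $CT^{J+1}\varepsilon^{-E-n/J}$. Rename the accuracy, and take $J$ arbitrarily large. ∎

## 5 A matching lower bound

The hard simulators first magnify the design parameters, then read a very small number from an unknown table, and finally magnify that number. The whole process ends before the transient bound in Assumption 2(a) has fallen to order $\varepsilon$.

Fix $(s,z)$ with $0<s<1$ and $0<z<1-cs$. Let $C_1\ge9$ be a large constant. For small $\varepsilon$, now put

$$T=\Big\lfloor\frac1\gamma\log\frac1{C_1\varepsilon}\Big\rfloor,\qquad m=\lfloor sT\rfloor,\qquad j=T-m-2,$$

$$\tau=\varepsilon^z,\qquad\phi=e^{-\gamma_0(m+1)},\qquad d=\big\lfloor\min\{e^{\lambda(j-1)},(C_1\varepsilon)^{-1/\beta}\}\big\rfloor.$$

Choose smooth functions $\chi\ge0$ and $\psi\ge0$, compactly supported in $(0,1)^n$ and $(0,1)$, with $\max\chi=1$ and $c_1=\int\psi>0$. For $n=0$, take $\chi=1$. Given a table of signs $\Theta_{it}=\pm1$, with rows $i\in\{0,\dots,d-1\}^n$ and columns $0\le t<M$, define

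$$H(v,\xi)=\sum_{i,t}\Theta_{it}\,\chi(v-i)\,\psi(\xi-t),$$

extended periodically in $\xi$ with period $M$. The terms have disjoint supports. Scale $\psi$ so that $|H|\le1/2$ and $\|DH\|\le1$. Let $\rho$ be smooth, with all derivatives bounded, with $|\rho|,|\rho'|\le1$, and with $\rho(w)=w$ for $|w|\le1/2$.

The state is $(v_1,\dots,v_j,w_0,\dots,w_m,g)$, where $v_i\in\mathbb R^n$ and the other entries are scalars. It carries the maximum norm and starts at zero, and $G$ reads its last entry. The seeds are uniform on $[0,M)$. One step is

$$\begin{aligned}
v_1^+&=x, & v_{i+1}^+&=d^{1/(j-1)}v_i\quad(1\le i<j),\\
w_m^+&=\tau e^{-\lambda m}H(v_j,\xi), & w_{i-1}^+&=e^\lambda w_i\quad(1\le i\le m), & g^+&=\phi\,\rho(w_0).
\end{aligned}\tag{9}$$

From any initial state, $g(x,k)=\phi\tau H(d\,x,\xi_{k-m-2})$ for $k\ge T$. The time average therefore converges almost surely to

$$f(x)=c_1\phi\tau\sum_i\bar\Theta_i\,\chi(d\,x-i),\tag{10}$$

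where $\bar\Theta_i$ is the mean of row $i$.

Put $\delta_*=\max\{\tau e^{-\lambda m},(9\varepsilon)^{1/\omega}\}$, the second entry being zero if $\omega=0$. For $\delta<\delta_*$, let $F_\delta=F$. For $\delta\ge\delta_*$, let $F_\delta$ be (9) with $H$ replaced by zero. Then $\|F_\delta-F\|\le\delta$.

**Lemma 6.** *Suppose that each $B_i$ exceeds a constant depending only on $i$, $n$ and $\lambda$. If $c_1\phi\tau|\bar\Theta_i|\le9\varepsilon$ for every row, then this simulator satisfies Assumptions 1–4.*

*Proof.* Assumption 1 follows from (9), since $d^{1/(j-1)}\le e^\lambda$ and the derivatives of $H$ are bounded independently of $d$ and $M$.

Consider Assumption 2.

- For $k\ge T$, the mean output equals $f(x)$ from every initial state.
- For $m+2\le k<T$, the mean output is at most $9\varepsilon$ in absolute value from every initial state.
- For $1\le k\le m+1$, the output is at most $\phi$ in absolute value, and is zero if the initial state is zero.

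Both parts of the assumption now follow from $|f|\le9\varepsilon$, $18\varepsilon\le Ae^{-\gamma T}$ and $2\phi\le Ae^{-\gamma_0(m+1)}$.

If $\beta>0$, then by (10) the Hölder norm of $f$ is at most $C\varepsilon d^\beta\le C/C_1$, with $C$ depending only on $\chi$, $n$ and $\beta$. Assumption 3 thus holds for large $C_1$.

Finally, $f_\delta=f$ for $\delta<\delta_*$, and $f_\delta=0$ otherwise. If $\omega>0$, the definition of $\delta_*$ gives $9\varepsilon\le\delta_*^\omega$, which proves Assumption 4. ∎

**Remark 1.** If $\gamma_0=0$ and $e^\lambda\ge2$, the simulator can be made deterministic. Append $\xi$ to the state, with $\xi_0$ uniform on $[0,M)$ and $\xi^+=2\xi$. Modulo $M$ this is the doubling map, which preserves the uniform law and is ergodic. Formula (10) and Lemma 6 remain valid, since Assumption 2(b) is then automatic.

**Theorem 2.** *With the $B_i$ as in Lemma 6, $\operatorname{Cost}(\varepsilon)\ge\varepsilon^{-E+o(1)}$, and hence*

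$$\lim_{\varepsilon\to0}\frac{\log\operatorname{Cost}(\varepsilon)}{\log(1/\varepsilon)}=E.$$

*The lower bound remains true if each call also returns all derivatives of $F_\delta$ at no charge. For $n\ge1$, it remains true if only $\hat x$ is required. For $\gamma_0=0$ and $e^\lambda\ge2$, it remains true for deterministic simulators.*

*Proof.* Put $p=8\varepsilon/(c_1\phi\tau)$. Since $z+cs<1$, we have $p\le1/2$ for small $\varepsilon$.

Under $\mathbb P_*$, let the entries of the table be independent fair signs. Under $\mathbb P_i$, let those in row $i$ have mean $-p$ instead. Choose $M$ so large that, under each of these laws, all row means are within $p/8$ of their expectations with probability at least $0.99$. On this event Lemma 6 applies. Moreover, under $\mathbb P_*$ we then have $|f|\le\varepsilon$. Under $\mathbb P_i$ we have $\min f\le-7\varepsilon$, and $|f|\le\varepsilon$ outside the open cube $Q_i=(i+(0,1)^n)/d$.

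Consider an algorithm with budget $W$ that meets Definition 3, and let it know everything except the table. It succeeds with probability at least $0.66$ under each law.

A call with $\delta\ge\delta_*$ reveals nothing about the table. Any other call, together with all of its derivatives, depends on at most one entry. At most $N=W\delta_*^\kappa$ entries are therefore read. Let $N_i$ count those read in row $i$.

Suppose first that $n\ge1$, so that $d^n\ge9$ for small $\varepsilon$. By Markov's inequality, there is a row $i$ for which the event $\mathcal E=\{\hat x\in Q_i\}$ satisfies

$$\mathbb P_*(\mathcal E)\le3d^{-n}\le0.34,\qquad\mathbb E_*N_i\le3Nd^{-n}.$$

If $n=0$, take the only row and $\mathcal E=\{\hat y<-4\varepsilon\}$. Again $\mathbb P_*(\mathcal E)\le0.34$ and $\mathbb E_*N_i\le3Nd^{-n}$. In both cases, $\mathbb P_i(\mathcal E)\ge0.66$.

Reading a new entry of row $i$ adds $-\frac12\log(1-p^2)\le p^2$ to the relative entropy of the observations under $\mathbb P_*$ with respect to $\mathbb P_i$. Other entries add nothing. The chain rule and Pinsker's inequality give

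$$2(0.32)^2\le p^2\,\mathbb E_*N_i\le3p^2Nd^{-n}.$$

Thus $W\ge\frac1{15}\,d^n\,p^{-2}\,\delta_*^{-\kappa}$. Now

$$d\asymp\varepsilon^{-\min\{a(1-s),\,1/\beta\}},\qquad p\asymp\varepsilon^{1-cs-z},\qquad\delta_*\asymp\varepsilon^{\min\{as+z,\,1/\omega\}},$$

so the exponent of this bound is the bracket in (2). That bracket is continuous, and its supremum over the interior points $(s,z)$ is $E$. The limit follows from Theorem 1. ∎

## 6 Application to the refinement of grid and sampling

Call *plain averaging* the method which, at each point of $S$, averages the final outputs of $\varepsilon^{-2-o(1)}$ independent runs at one fixed tolerance. By (4), Lemma 2 and Hoeffding's inequality, its cost exponent is $nb+2$ if $\kappa=0$, and $nb+2+\kappa/\omega$ if $\omega>0$.

**Corollary 1.**

a. *If $\kappa=0$, then $E=2+n\min\{\lambda/\gamma,1/\beta\}$. Adjoints, common random numbers and manipulation of the state do not improve on the exponent of plain averaging.*

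b. *Discretization leaves this exponent unchanged if and only if*

$$\kappa\le2\qquad\text{and}\qquad\kappa\lambda\le2\gamma_0+n\lambda\,\mathbf 1\{\beta\lambda\le\gamma\}.$$

*In particular, a single average can be computed at cost $\varepsilon^{-2-o(1)}$ if and only if $\kappa\le2$ and $\kappa\lambda\le2\gamma_0$.*

c. *Let $\kappa,\omega>0$. For $n=0$, plain averaging has the optimal exponent if and only if $\gamma_0=0$ and $\lambda/\gamma\ge1/\omega$. For $n\ge1$, it does so if and only if $\gamma_0=0$ and $\lambda/\gamma\ge1/\omega+1/\beta$.*

d. *If $\gamma_0=0$ and $\kappa\le\min\{2,n\}$, then $E=nb+2+\kappa\min\{a-b,1/\omega\}$.*

*Proof.* The bracket in (2) is concave, and equals $nb+2$ at $s=z=0$. Near this corner it is affine, with slope $\kappa-2$ in $z$ and slope $\kappa a-2c-na\,\mathbf 1\{a\le1/\beta\}$ in $s$. The corner is a maximizer exactly when both slopes are nonpositive. This proves (a) and (b).

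For (c), the three terms of (2) must equal $nb$, $2$ and $\kappa/\omega$ simultaneously. This means that $z=cs=0$, that $as\ge1/\omega$, and, if $n\ge1$, that $a(1-s)\ge b$. Since $s>0$, these can be met exactly under the stated conditions.

For (d), the bracket is nonincreasing in $z$. At $z=0$, it is nondecreasing in $s$ until $a(1-s)=b$, and nonincreasing afterwards. ∎

Part (b) removes the whole discretization term from the usual multilevel exponent (3). For a scheme of order $p\ge1$, it suffices that $\lambda\le2p\gamma_0$. The forcing may be discrete or degenerate, and nearby trajectories may diverge.

Part (d) improves on (3) even for deterministic chaos, replacing $a$ by $a-b$ in the last term. The gain comes from sharing the accurate early steps between designs.

As an illustration, take the setting of the Lorenz experiment in [1]: deterministic dynamics, two design parameters, and a fourth-order scheme. With the smoothness $\beta=2$ assumed in the analysis of [1], and with $\omega=1$, the class of simulators having these parameters has

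$$E=\begin{cases}2+2\lambda/\gamma,&\lambda/\gamma\le\tfrac12,\\[2pt] 3+\tfrac14\big(\lambda/\gamma-\tfrac12\big),&\tfrac12\le\lambda/\gamma\le\tfrac32,\\[2pt] \tfrac{13}4,&\lambda/\gamma\ge\tfrac32.\end{cases}$$

In the first range, the time step has no effect on the exponent. In the last, no use of coarser time steps can lower it. Assumptions 1–4 are not verified here for the Lorenz equations themselves.

## 7 Conclusions

The optimal cost exponent for minimizing the infinite-time average of a discretized chaotic simulation is given by (2). It is attained without derivatives, by an algorithm which refines its sampling and its design mesh during each run while coarsening its computational grid. Corollary 1 states exactly when the simultaneous refinement proposed in [1] can lower the worst-case exponent.

The result is a worst case over state spaces of arbitrary dimension and extent, and $\lambda$ is a uniform bound on the growth of perturbations. The simulators of Section 5 have dimension $O(\log(1/\varepsilon))$ and rely on transient amplification. Further structure, such as uniform hyperbolicity, nondegenerate Gaussian forcing or a nondegenerate minimum, can permit faster methods. It remains open to determine the factor $\varepsilon^{o(1)}$, and to attain (2) when the rates $\lambda$, $\gamma$ and $\gamma_0$ are unknown.
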